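# A Short Proof of Identifiability for Causal Disentanglement from Soft Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal disentanglement asks whether a causal model over hidden variables is determined by the distributions of their mixtures. Zhang et al. (2023) gave identifiability guarantees for polynomial mixing when every latent node receives a soft intervention. We give a short proof that compares two models with the same data. A single deletion lemma shows that every ancestral set spans the same space of linear forms in both models. The intervention targets and ancestral relations follow at once, under exactly the original assumptions. For the direct edges, our proof, like the original, uses the intersection property of conditional independence. The original paper asserts that this property follows from its support assumption. We show by a four-node example that it does not, and that the graph is not identifiable under the printed assumptions alone. We therefore state the property as a hypothesis, and verify it for densities that are positive on an open convex set and zero elsewhere.

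## 1 Introduction

In many experiments the measured quantities are mixtures of a few hidden causal variables, and each perturbation alters the mechanism of one of them. Neither the mixing nor the perturbed variable is known. Before fitting a model to such data, one wants to know whether the data determine the causal graph.

Zhang et al. (2023) address this question for nonparametric latent models and polynomial mixing. Their Theorem 1 identifies the intervention targets and the transitive closure of the graph. Their main result, Theorem 2, identifies the graph itself. The proof constructs three successive representations of the data. Passing from the first to the second requires a case analysis of marginal changes along directed paths, a minimization over auxiliary graphs, and a further lemma on the zero pattern of the minimizer. Repeated targets are treated separately.

In this work, we show that these steps can be dropped. Given two models with the same data, we delete a sink from one of them and find that a matching sink can be deleted from the other. Since *any* sink may be chosen, this reaches *every* ancestral set. The targets, the transitive closure and the zero pattern all come from this observation. The edges then follow from one substitution and the Markov property of each graph.

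Our statement differs from the original in one hypothesis. The original proof of Theorem 2 relies on the intersection property (Claim 1 in its Appendix B.4), which does not follow from the stated assumptions. Example 1 below shows that the theorem as printed is false. We prove it for every model that has the property the original proof uses. Theorem 1 needs no correction.

### 1.1 Related Work

**Identifiable Representation Learning.** The reduction from polynomial to affine mixing is due to Ahuja et al. (2023). We include their degree argument and apply it in both directions, so that neither the degree nor the dimension has to be known.

**Causal Structure Learning.** Tian and Pearl (2001) read ancestral relations among observed variables from changes in their marginals. The intersection property is classical for positive densities (Studený, 2005). Peters (2015) relates it to connectedness of the support and shows that its failure can make an observed graph unidentifiable. Our Example 1 and Lemma 4 adapt his ideas.

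**Causal Disentanglement.** The closest work is Zhang et al. (2023), and we keep two of its ideas: intersecting an invariant hyperplane with a plane to locate a sink (their Appendix B.3.1), and finishing with the intersection property (their Appendix B.4). The simplification comes from applying the first idea along all deletion orders of a competing model. Zhang, Li and Zheleva (2025) adapt the original proof to network data. Related conclusions are known for linear latent models (Squires et al., 2023) and, through score functions, for smooth positive densities (Varıcı et al., 2025). Yao et al. (2025) and Yi et al. (2026) give general frameworks based on invariances and on density ratios. These last four works use hypotheses different from those considered here.

## 2 Problem Setup

A *model* $\mathcal M$ has latent variables $U=(U_1,\dots,U_p)$, a DAG $\mathcal G$ on $[p]$, and a mixing function $f:\mathbb R^p\to\mathbb R^n$. In the observational setting,
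$$X=f(U),\qquad U\sim\mathbb P=\prod_{i=1}^p\mathbb P(U_i\mid U_{\mathrm{pa}(i)}).$$
The factors, called *mechanisms*, are Markov kernels and need not have densities. For $k\in[K]$, intervention $I_k$ replaces the mechanism of its *target* $t(k)$ by another kernel on the same parents, giving the law $\mathbb P^k$. Every node is targeted at least once, so $t:[K]\to[p]$ is onto. The *data* are the laws of $X$ under $\mathbb P^0:=\mathbb P,\ \mathbb P^1,\dots,\mathbb P^K$.

We write $\mathrm{pa},\mathrm{ch},\mathrm{an},\mathrm{de}$ for parents, children, ancestors and descendants in $\mathcal G$, always excluding the node itself. The transitive closure is $\mathcal{TS}(\mathcal G)$. A set $A$ is *ancestral* if it contains the parents of its members. A *sink* of $A$ is a member with no child in $A$. Removing a sink from an ancestral set leaves an ancestral set. Hats denote the objects of a second model $\hat{\mathcal M}$.

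## 3 The Equivalence Class

The data do not depend on how the latent nodes are numbered. Following Zhang et al. (2023), we call $\langle\mathcal G,I_1,\dots,I_K\rangle$ and $\langle\hat{\mathcal G},\hat I_1,\dots,\hat I_K\rangle$ *CD-equivalent* if some relabeling of the nodes of $\hat{\mathcal M}$ gives $\hat{\mathcal G}=\mathcal G$ and $\hat t=t$. Identifiability under a list of assumptions means that any two models which satisfy them and have the same data are equivalent in this sense.

## 4 Identifiability Results

This section states the results. They are proved in Appendices A and B. Appendix C concerns only the scope of Assumption 4.

### 4.1 Preliminaries

Assumptions 1–3 are those of Zhang et al. (2023).

**Assumption 1.** The support of $\mathbb P$ has non-empty interior in $\mathbb R^p$. Moreover, $f(u)=m_d(u)H+h$ for some $d\ge1$, where $m_d(u)$ lists the monomials of degrees $1,\dots,d$ and $H$ has full row rank.

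**Lemma 1.** *Let $\mathcal M$ and $\hat{\mathcal M}$ satisfy Assumption 1 and have the same data. Then $\hat p=p$, and a single invertible affine map sends $\mathbb P^k$ to $\hat{\mathbb P}^k$ for all $k=0,\dots,K$.*

Translating $\hat U$ affects neither its graph, its targets, nor any of our assumptions. We may therefore regard $U_1,\dots,U_p$ and $\hat U_1,\dots,\hat U_p$ as two bases of one space of linear forms. For $A\subseteq[p]$, put
$$V_A=\operatorname{span}\{U_l:l\in A\},\qquad \hat V_A=\operatorname{span}\{\hat U_l:l\in A\}.$$

### 4.2 Identifying ancestral relations

We say that $I_k$ *changes* a random variable or vector if its laws under $\mathbb P$ and $\mathbb P^k$ differ. The next assumption prevents certain changes from cancelling in a linear combination.

**Assumption 2** (linear interventional faithfulness)**.** Let $k\in[K]$ and $i=t(k)$. Let $j\in\{i\}\cup\mathrm{ch}(i)$ have no parent in $\mathrm{de}(i)$. Then $I_k$ changes every form in $U_j+V_S$, where $S=[p]\setminus(\{j\}\cup\mathrm{de}(i))$.

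**Theorem 1.** *Let $\mathcal M$ and $\hat{\mathcal M}$ satisfy Assumption 1 and have the same data, and let $\mathcal M$ satisfy Assumption 2. After relabeling the nodes of $\hat{\mathcal M}$, we have $\hat t=t$, and*
$$\text{every ancestral set } A \text{ of }\hat{\mathcal G}\text{ is ancestral in }\mathcal G\text{ and satisfies }\hat V_A=V_A. \tag{1}$$
*Hence $\mathcal{TS}(\mathcal G)\subseteq\mathcal{TS}(\hat{\mathcal G})$, with equality if $\hat{\mathcal M}$ also satisfies Assumption 2. In particular, Assumptions 1 and 2 identify $p$, the targets and the transitive closure.*

### 4.3 Identifying direct edges

An edge $i\to j$ might disappear when multiples of $U_i$ are added to its descendants. The third assumption excludes this. All independence statements refer to $\mathbb P$.

**Assumption 3.** There is no edge $i\to j$ of $\mathcal G$ for which
$$U_j+c_jU_i\ \perp\!\!\!\perp\ U_i\ \big|\ (U_l+c_lU_i)_{l\in\mathrm{pa}(j)\setminus\{i\}}$$
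holds with real constants satisfying $c_l=0$ for $l\notin\mathrm{de}(i)$.

One ambiguity remains: two ancestors of a node may carry the same piece of information, so that either can serve as its parent.

**Example 1.** Let $\epsilon_1,\dots,\epsilon_4$ be independent and uniform on $(-1,1)$. For $a\in\{1,2\}$, define $\mathcal M_a$ by $X=U$ and
$$U_1=\epsilon_1,\quad U_2=U_1(1+\epsilon_2),\quad U_3=U_2\,\epsilon_3,\quad U_4=U_3\,(2+\operatorname{sgn}U_a)\,\epsilon_4 .$$
Its graph is the path $1\to2\to3\to4$ together with the edge $a\to4$. For $i\in[4]$, intervention $I_i$ gives $\epsilon_i$ the density $1-|x|$ on $(-1,1)$.

Since $\operatorname{sgn}U_1=\operatorname{sgn}U_2$ in every environment, the two models have the same data. Both satisfy Assumptions 1–3 (Appendix C.2). Their graphs are not isomorphic, because the unique source has two children in $\mathcal M_1$ and one in $\mathcal M_2$.

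So Assumptions 1–3 alone do not identify the graph. The missing ingredient is the conclusion of Claim 1 of Zhang et al. (2023), which we need only for linearly independent forms.

**Assumption 4** (intersection property)**.** If $\mathbf A,\mathbf B,\mathbf C,\mathbf D$ are disjoint parts of a linearly independent family of linear forms in $U$, then $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C,\mathbf D$ and $\mathbf A\perp\!\!\!\perp\mathbf C\mid\mathbf B,\mathbf D$ imply $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf D$.

This holds whenever $\mathbb P$ has a density that is positive on an open convex set and zero elsewhere (Lemma 4). In particular, it holds for every model with nondegenerate additive Gaussian noise.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\mathcal M$ also satisfies Assumptions 3 and 4 and that $\mathcal{TS}(\hat{\mathcal G})=\mathcal{TS}(\mathcal G)$. Then $\mathcal G\subseteq\hat{\mathcal G}$. Consequently, Assumptions 1–4 determine $\langle\mathcal G,I_1,\dots,I_K\rangle$ from the data up to CD-equivalence.*

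### 4.4 Further remarks

**Recovery by sparsity.** The inclusions in both theorems require only Assumption 1 of the competing model. They therefore also justify the selection rule of Zhang et al. (2023). Among all models that satisfy Assumption 1 and fit the data, first minimize the number of edges of $\mathcal{TS}(\hat{\mathcal G})$, and then that of $\hat{\mathcal G}$. The true model is a candidate, so the first step forces $\mathcal{TS}(\hat{\mathcal G})=\mathcal{TS}(\mathcal G)$ and the second forces $\hat{\mathcal G}=\mathcal G$.

**Arbitrary supports.** Assumption 4 is used once, to shrink a conditioning set from ancestors to parents. If Assumption 3 is stated with $\mathrm{an}(j)$ in place of $\mathrm{pa}(j)$, then Eq. (2) below is already a contradiction, and Theorem 2 holds without Assumption 4.

## 5 Conclusion

We derived the identifiability of targets, ancestral relations and edges from one fact: two models with the same data assign the same linear span to each ancestral set. We also showed that identifying the edges requires a hypothesis beyond the three originally stated.

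### 5.1 Limitations and Future Work

The argument concerns exact distributions and needs a single-node intervention on every latent variable. We have not revisited the results of Zhang et al. (2023) on combined interventions or on their autoencoder. It would be useful to know which ancestral spans remain identifiable when some nodes are never targeted.

## Appendix A: Useful Lemmas

### A.1 Proof of Lemma 1

By full row rank, the affine functions of $f(u)$ are exactly the polynomials in $u$ of degree at most $d$, and likewise for $\hat f$. In particular, $\hat f$ has an affine left inverse $g$. The polynomial map $a=g\circ f$ sends each $\mathbb P^k$ to $\hat{\mathbb P}^k$, because the data agree. No coordinate $a_j$ is constant, since the support of $\hat{\mathbb P}$ has interior.

Choose an affine function $\ell$ with $\ell(\hat f(\hat u))=\hat u_j^{\hat d}$. Then $\ell(X)=g_j(X)^{\hat d}$ almost surely. So the polynomial identity $\ell\circ f=a_j^{\hat d}$ holds on the support of $\mathbb P$, and hence everywhere. Comparing degrees gives
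$$\hat d\le\hat d\cdot\deg a_j\le d.$$
By symmetry $d\le\hat d$, so $a$ is affine. Its image contains the support of $\hat{\mathbb P}$, so $a$ is onto and $\hat p\le p$. By symmetry $\hat p=p$, and $a$ is invertible. ∎

### A.2 Marginals of ancestral sets

**Lemma 2.** *In any model, let $A$ be ancestral and suppose $\mathbb P^k\ne\mathbb P$. Then $I_k$ changes $U_A$ if and only if $t(k)\in A$.*

*Proof.* Sample $U$ in two stages: first $U_A$, using the mechanisms in $A$, and then the remaining variables given $U_A$. If $t(k)\notin A$, the first stage is unaltered. If $t(k)\in A$, the second stage is unaltered, so equal laws of $U_A$ would give $\mathbb P^k=\mathbb P$. ∎

## Appendix B: Proof of Identifiability

### B.1 Proof of Theorem 1

Assumption 2 gives $\mathbb P^k\ne\mathbb P$ for all $k\in[K]$. By Lemma 1 also $\hat{\mathbb P}^k\neq\hat{\mathbb P}$, so Lemma 2 applies to both models. Call a pair $(\hat A,A)$ *matched* if $\hat A$ is ancestral in $\hat{\mathcal G}$, $A$ is ancestral in $\mathcal G$, and $\hat V_{\hat A}=V_A$.

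**Lemma 3** (deletion)**.** *If $(\hat A,A)$ is matched and $\hat t(k)$ is a sink of $\hat A$, then $t(k)$ is a sink of $A$, and $(\hat A\setminus\{\hat t(k)\},\,A\setminus\{t(k)\})$ is matched.*

*Proof.* Put $i=t(k)$ and $W=\hat V_{\hat A\setminus\{\hat t(k)\}}$, a hyperplane of $V_A$. By Lemma 2 for $\hat{\mathcal M}$, the intervention changes $\hat U_{\hat A}$ but changes no form in $W$. Since $\hat U_{\hat A}$ is a function of $U_A$, Lemma 2 for $\mathcal M$ gives $i\in A$.

Suppose $i$ has a descendant in $A$, and let $j$ be the first one in a topological order of $\mathcal G$. The parents of $j$ lie in $A$ and precede $j$, so none is in $\mathrm{de}(i)$. It follows that $j$ is a child of $i$. By Assumption 2, $I_k$ changes $U_i$ and every $U_j+cU_i$, and hence every nonzero form in the plane $V_{\{i,j\}}\subseteq V_A$. But this plane meets the hyperplane $W$ in a nonzero form, a contradiction.

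Thus $i$ has no descendant in $A$. Now Assumption 2 with $j=i$ shows that $I_k$ changes every form in $V_A$ whose $U_i$-coefficient is nonzero. Therefore $W\subseteq V_{A\setminus\{i\}}$, and equality holds by dimension. ∎

*Proof of Theorem 1.* **Targets.** Start from the matched pair $([p],[p])$ and use Lemma 3 to delete the nodes of $\hat{\mathcal G}$ in reverse topological order. When node $m$ is deleted from a pair $(\hat A,A)$, every $k$ with $\hat t(k)=m$ satisfies $t(k)\in A$ and $V_{A\setminus\{t(k)\}}=\hat V_{\hat A\setminus\{m\}}$. So $t(k)$ depends only on $m$, that is, $t=\pi\circ\hat t$ for a map $\pi:[p]\to[p]$. Since $t$ is onto, $\pi$ is a permutation. Relabel so that $\hat t=t$.

**Ancestral sets.** Any ancestral set $A$ of $\hat{\mathcal G}$ is reached from $[p]$ by deleting sinks: remove the nodes outside $A$ in reverse topological order. As $\hat t=t$, Lemma 3 removes the same node on both sides at each step. Hence $(A,A)$ is matched, which is (1).

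Taking $A$ to consist of $j$ and its ancestors in $\hat{\mathcal G}$, for each $j$, gives $\mathcal{TS}(\mathcal G)\subseteq\mathcal{TS}(\hat{\mathcal G})$. If $\hat{\mathcal M}$ also satisfies Assumption 2, exchange the two models. The labeling stays the same, because it is determined by $\hat t=t$. ∎

### B.2 Proof of Theorem 2

The two graphs have the same ancestor relation, so (1) applies to every ancestral set of $\mathcal G$. Suppose that $i\to j$ is an edge of $\mathcal G$ but not of $\hat{\mathcal G}$.

**The substitution.** For a linear form $L$, let $\lambda(L)$ be its $\hat U_i$-coefficient in the basis $\hat U$. The sets $N=[p]\setminus(\{i\}\cup\mathrm{de}(i))$ and $N\cup\{i\}$ are ancestral. By (1), $\lambda$ vanishes on $V_N$ but not on $V_{N\cup\{i\}}$, so $\lambda(U_i)\ne0$. For $l\ne i$, put
$$Y_l=U_l+c_lU_i,\qquad c_l=-\lambda(U_l)/\lambda(U_i).$$
Then $\lambda(Y_l)=0$, and $c_l=0$ for $l\notin\mathrm{de}(i)$. The $Y_l$ together with $U_i$ form a basis. Write $A=\mathrm{an}(j)$, $Q=\mathrm{pa}(j)\setminus\{i\}$ and $R=A\setminus\mathrm{pa}(j)$.

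**The Markov property in $\hat{\mathcal G}$.** The parents of $j$ in $\hat{\mathcal G}$ lie in $A\setminus\{i\}$, so $\hat U_j\perp\!\!\!\perp\hat U_A\mid\hat U_{A\setminus\{i\}}$. By (1) for $A$, we have $U_i\in\hat V_A$, and the $|A|-1$ independent forms $Y_R,Y_Q$ lie in $\hat V_{A\setminus\{i\}}$ and hence span it. By (1) for $A\cup\{j\}$, the form $Y_j$ is a combination of $\hat U_j$ and $\hat U_{A\setminus\{i\}}$. Therefore
$$Y_j\perp\!\!\!\perp U_i\mid Y_R,Y_Q. \tag{2}$$

**The Markov property in $\mathcal G$.** We have $U_j\perp\!\!\!\perp U_A\mid U_{\mathrm{pa}(j)}$, and the forms $U_i,Y_Q$ span $V_{\mathrm{pa}(j)}$. Therefore
$$Y_j\perp\!\!\!\perp Y_R\mid U_i,Y_Q. \tag{3}$$

By Assumption 4, (2) and (3) give $Y_j\perp\!\!\!\perp U_i\mid Y_Q$, which contradicts Assumption 3. Hence $\mathcal G\subseteq\hat{\mathcal G}$.

If both models satisfy Assumptions 1–4, Theorem 1 gives equal targets and equal transitive closures. The inclusion just proved then holds in both directions, so $\hat{\mathcal G}=\mathcal G$. ∎

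## Appendix C: Remarks on Assumption 4

### C.1 A sufficient condition

**Lemma 4.** *Assumption 4 holds if $\mathbb P$ has a Lebesgue density that is positive on an open convex set and zero elsewhere.*

*Proof.* We may assume that $\mathbf B$ and $\mathbf C$ are non-empty. The vector $(\mathbf B,\mathbf C,\mathbf D)$ is a surjective linear image of $U$, so it has a density of the same kind on an open convex set $\Omega$. For a Borel set $E$, the two independences give
$$\mathbb P(\mathbf A\in E\mid \mathbf B=b,\mathbf C=c,\mathbf D=d)=\varphi(c,d)=\psi(b,d)$$
almost everywhere on $\Omega$, for some measurable $\varphi,\psi$. For almost every $d$, Fubini's theorem shows that this common value is almost everywhere constant on each open box in the slice $\{(b,c):(b,c,d)\in\Omega\}$. Overlapping boxes have the same constant, and the slice is connected. So the value depends on $d$ alone, which gives $\mathbf A\perp\!\!\!\perp(\mathbf B,\mathbf C)\mid\mathbf D$. ∎

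### C.2 Verification of Example 1

*Assumption 1.* The mixing is the identity. The map $\epsilon\mapsto U$ is a diffeomorphism from $(0,1)^4$ onto an open subset of the support.

*Assumption 2.* Consider the basis $Z=(U_1,\,U_2-U_1,\,U_3,\,U_4)$. Each $Z_l$ is the centered noise $\epsilon_l$ times a function of the earlier noises, so the $Z_l$ are orthogonal in every environment. With $v_l=\mathbb E\epsilon_l^2$, their second moments are
$$v_1,\qquad v_1v_2,\qquad v_1(1+v_2)v_3,\qquad 5v_1(1+v_2)v_3v_4 .$$
Intervention $I_i$ lowers $v_i$ from $1/3$ to $1/6$. This strictly lowers $\mathbb EZ_l^2$ for $l\ge i$ and preserves it for $l<i$. So it strictly lowers the second moment of every form outside $\operatorname{span}(Z_1,\dots,Z_{i-1})=V_{[i-1]}$. All forms in Assumption 2 lie outside this space.

*Assumption 3.* If the excluded independence held for an edge into $j$, then $\operatorname{Var}(U_j\mid U_{\mathrm{pa}(j)})$ would almost surely be a function of $|\mathrm{pa}(j)|-1$ linear forms in $U_{\mathrm{pa}(j)}$. For $j=2,3$, this variance is $U_{j-1}^2/3$, which is not constant.

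For $j=4$, write $(x,y)=(U_a,U_3)$. The variables $x$ and $y/x$ are independent and have densities that are positive on $(-1,1)$, so $(x,y)$ has a positive density on $\{|y|<|x|<1\}$. The variance equals $3y^2$ for $x>0$ and $y^2/3$ for $x<0$. It is not almost surely a function of one form $\alpha x+\beta y$. Indeed, if $\alpha\ne0$, it varies along every level segment of that form within $\{|y|<x<1\}$. If $\alpha=0$, it takes two different values, each with positive conditional probability, for almost every $y\in(-1,1)$. ∎
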